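# Pseudo-Skeleton Approximations on Staggered Crosses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a real $m\times n$ matrix lies within $\varepsilon$ of a rank $r$ matrix in the 2-norm, and let $p=\min(m,n)$. We show that at most $r(m+n)$ of its entries, together with $\mathcal O(r\log(m+n))$ bits depending on the matrix, yield an approximation with error $\mathcal O(\varepsilon\sqrt p)$. The conjecture of Goreinov, Tyrtyshnikov and Zamarashkin predicts a square-root bound, independent of $r$, for $r$ whole columns and rows. We do not prove that conjecture: our entries form a *staggered cross*, in which different groups of rows use different columns.

More generally, if $r+s\le p$, then $(r+s)(m+n)$ entries and $\mathcal O((r+s)\log(m+n))$ bits give the error $\mathcal O(\varepsilon\sqrt{p/(s+1)})$. If $m\ge n\ge 2r$, $r^2\le(s+1)m$ and $(r+s)\log m\le m$, this is optimal for the given amount of data, up to a constant factor and an additive $\varepsilon$. For $s\approx\sqrt r$, ordinary crosses of the same width can be worse by a factor of order $r^{1/4}$.

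## 1 Introduction

A matrix $A\in\mathbb R^{m\times n}$ of rank $r\ge1$ is determined by any cross of $r$ columns $C$ and $r$ rows $R$ whose intersection $\hat A$ is nonsingular:
$$A=C\hat A^{-1}R. \tag{1}$$
Tyrtyshnikov, Goreinov and Zamarashkin [1] asked what remains of (1) when
$$\operatorname{rank}(A-F)\le r,\qquad \|F\|\le\varepsilon,\qquad \varepsilon>0. \tag{2}$$
Throughout, $\|\cdot\|$ is the 2-norm, $p=\min(m,n)$, and $c,c_1,\dots$ are positive absolute constants.

Let $t(r,n)$ be the least number such that every $n\times r$ matrix with orthonormal columns has an $r\times r$ submatrix whose inverse has norm at most $t(r,n)$. By [1], some product $CGR$ has error $\mathcal O(\varepsilon(t(r,m)+t(r,n)))$, where $G$ depends on $F$. If $G$ is computed from $\hat A$, the estimate acquires a further factor of order $t(r,p)$. It is known that $t(r,n)=\mathcal O(\sqrt{rn})$ [2], and it was conjectured in [1] that $t(r,n)\le\sqrt n$.

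Both losses have persisted. The conjecture is true for $r=2$ [3], but is open for $3\le r\le n-3$, $n\ge8$ (see [4]). The best general estimates we know of are $\mathcal O(\varepsilon\sqrt{rp})$ when $G$ is unrestricted and $\mathcal O(\varepsilon r\sqrt p)$ when $G=\hat A^{-1}$ [5, 6]; see [7] for refinements that depend on the spectrum. With $r+s$ columns and rows, $1\le s\le r$, and unrestricted $G$, the results of [8] give $\mathcal O(\varepsilon\sqrt{rp}/s)$.

A cross is useful because it contains few entries. We therefore ask what accuracy this number of entries allows if the shape may change.

A *staggered cross of width $w$* consists of:

- a submatrix $\hat A=A(I,J)$ with $|I|,|J|\le 2w$, called the core;
- in each row outside $I$, at most $w$ entries from the columns $J$;
- in each column outside $J$, at most $w$ entries from the rows $I$.

Since $|I||J|\le w(|I|+|J|)$, it has at most $w(m+n)$ entries. This is the combined size of the factors $C$ and $R$ of an ordinary cross of width $w$.

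**Theorem 1.** *Let (2) hold, and let $s\ge0$ be an integer with $r+s\le p$. Then there are a staggered cross of width $r+s$ and a matrix $B=\tilde CG\tilde R$, with $G\in\mathbb R^{r\times r}$, such that*
$$\|A-B\|\le c\,\varepsilon\sqrt{\frac{p}{s+1}}. \tag{3}$$
*The matrix $B$ is computed from the entries on this cross, the number $\varepsilon$, and a string of $\mathcal O((r+s)\log(m+n))$ bits depending on $A$. The string specifies the core, and the string and the core together specify the other positions.*

**Corollary.** *Under (2), with $r\le p$, some staggered cross with at most $r(m+n)$ entries gives an approximation of rank at most $r$ and error $\mathcal O(\varepsilon\sqrt p)$. If all of $A$ is available, this cross and approximation can be found by a randomized algorithm using singular value decompositions and an expected polynomial number of arithmetic operations.*

Compared with the estimates above, this gains a factor $r$ over $C\hat A^{-1}R$ and a factor $\sqrt r$ over $CGR$ with unrestricted $G$. As in [1], the selection depends on the whole matrix. Our constant is large, and we have not tried to reduce it.

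To compare (3) with arbitrary ways of sampling, define an *$(N,M)$-method* as a list of $M$ deterministic, Borel measurable procedures. Each reads at most $N$ entries, possibly adaptively, and returns a matrix $B$. The method has *accuracy $\alpha$* if, for every $A$ satisfying (2), at least one procedure achieves $\|A-B\|\le\alpha$.

Choosing the best cross in (1) is a method with $M=\binom mr\binom nr$. Theorem 1 gives a method with $N=(r+s)(m+n)$ and $\log M=\mathcal O((r+s)\log(m+n))$.

**Theorem 2.** *Let $m\ge n\ge2r$ and $N=r(m+n-r)+q$, where $q\ge0$. If an $(N,M)$-method has accuracy $\alpha$, then*
$$\alpha+\varepsilon\ \ge\ \frac{\varepsilon}{500}\,M^{-4/m}\sqrt{\frac{mn}{m+n+q}}. \tag{4}$$

Here $q$ counts the entries in excess of the dimension of the set of rank $r$ matrices. If $N=(r+s)(m+n)$ and $r^2\le(s+1)m$, then $m+n+q\le3(s+1)m$. Hence every method with $\log M=\mathcal O(m)$ has $\alpha+\varepsilon=\Omega(\varepsilon\sqrt{n/(s+1)})$. When $(r+s)\log m\le m$, the method of Theorem 1 belongs to this class and attains the bound.

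Ordinary crosses cannot attain (3) for all $s$, whether or not the conjecture is true.

**Theorem 3.** *Let $m\ge n\ge2r$ and $0\le s<r$. There is a matrix $A$ satisfying (2) such that, for any $r+s$ of its columns $C$ and any matrix $X$,*
$$\|A-CX\|+\varepsilon\ \ge\ c\,\varepsilon\,\frac{\sqrt{rn}}{s+\sqrt r}. \tag{5}$$

For $s\approx\sqrt r$, the right side of (5) has order $\varepsilon\sqrt n$, whereas that of (3) has order $\varepsilon\sqrt n\,r^{-1/4}$.

The construction for Theorem 1 has three stages.

(a) We select a weighted core. This uses the barrier method of [9], in the two-set form of [8] and with a stable-rank estimate in the manner of [10].

(b) We select the remaining entries. The inequality required by the conjecture is easy to obtain on average over index sets, by volume sampling identities related to those in [11, 12]. Making independent choices in different groups of rows lets us turn this average into a norm bound. This is the main point of the paper.

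(c) We invert the core with a threshold, as in [1].

Reading a few entries of each row and fitting them in a known subspace is also used in adaptive matrix completion [13], with incoherence assumptions and logarithmic oversampling.

We first record two potential estimates. The first is from [9, Lemma 3.4 and the proof of Lemma 3.5]. Suppose that $\sum_i u_iu_i^T=I$, $X\succ lI$ and
$$\varphi_l(X):=\operatorname{tr}(X-lI)^{-1}<1.$$
Then there are explicitly computable numbers $L_i$, with $\sum_iL_i\ge1-\varphi_l(X)$, having the following property. If $L_i>0$ and $X'=X+u_iu_i^T/L_i$, then
$$X'\succ(l+1)I,\qquad \varphi_{l+1}(X')\le\varphi_l(X). \tag{6}$$

For the second, let $\Sigma\succeq0$ be nonzero, $Z\prec uI$ and $\delta>0$. Put
$$\psi_u(Z)=\operatorname{tr}\Sigma(uI-Z)^{-1},\qquad W=((u+\delta)I-Z)^{-1},$$
and define the monotone linear functional
$$\theta(X)=\operatorname{tr}WX+\frac{\operatorname{tr}W\Sigma WX}{\psi_u(Z)-\psi_{u+\delta}(Z)}.$$
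If $X\succeq0$ and $\theta(X)<1$, then
$$Z+X\prec(u+\delta)I,\qquad \psi_{u+\delta}(Z+X)\le\psi_u(Z). \tag{7}$$
Indeed, $\|W^{1/2}XW^{1/2}\|\le\operatorname{tr}WX<1$, which gives
$$(W^{-1}-X)^{-1}\preceq W+\frac{WXW}{1-\operatorname{tr}WX}.$$
The denominator in $\theta$ is at least $\delta\operatorname{tr}\Sigma W^2$, and $\operatorname{tr}W\Sigma W\Sigma\le\|\Sigma\|\operatorname{tr}\Sigma W^2$. Therefore
$$\theta(\Sigma)\le\psi_u(Z)+\|\Sigma\|/\delta. \tag{8}$$

**Lemma 1.** *Let $U\in\mathbb R^{m\times r}$ have orthonormal columns, let $Y$ have $m$ rows, and let $k\ge2r$ be an integer. There is a diagonal matrix $D$ with at most $k$ nonzero entries, whose squares are integers not exceeding $36m$, such that*
$$\sigma_r(DU)\ge1,\qquad \|DY\|^2\le37\left(\|Y\|^2+\|Y\|_F^2/k\right).$$

**Proof.** Let $u_i^T,y_i^T$ be the rows of $U,Y$, and put $\Sigma=Y^TY$. If $\Sigma=0$, omit the second potential below. Start with
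$$X=0,\quad l=-3r/2,\quad Z=0,\quad u=9\operatorname{tr}\Sigma,\quad \delta=9\|\Sigma\|.$$
We maintain $\varphi_l(X)\le2/3$ and $\psi_u(Z)\le1/9$.

At each step $\sum_iL_i\ge1/3$, while (8) gives $\sum_i\theta(y_iy_i^T)\le2/9$. Choose $i$ with $L_i\ge\theta(y_iy_i^T)+1/(9m)$. Add $u_iu_i^T/L_i$ to $X$ and $y_iy_i^T/L_i$ to $Z$, and increase $l$ by $1$ and $u$ by $\delta$. By (6) and (7), both invariants persist.

After $k$ steps,
$$X\succeq(k/4)I,\qquad Z\preceq9(\operatorname{tr}\Sigma+k\|\Sigma\|)I.$$
Let $t_i\le9mk$ be the total weight given to index $i$, and set $D_{ii}^2=\lceil4t_i/k\rceil$. Then $U^TD^2U\succeq I$ and $Y^TD^2Y\preceq4Z/k+\Sigma$. ∎

Let $Q$ have $r$ orthonormal columns, and let $[Q\ \ Q_\perp]$ be orthogonal. A *rule* for $Q$ is a matrix
$$\Pi=Q+Q_\perp H$$
with at most $r+s$ nonzero rows. Since $Q^T\Pi=I$, a rule recovers $x$ from at most $r+s$ entries of the row $x^TQ^T$. For $s=0$ it is ordinary interpolation, and the conjecture says that a single rule has small norm. We need only the following averaged statement.

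**Lemma 2.** *If $Q$ has at most $r+\max(r,s)$ rows, there is a probability distribution on a list of $r^2+r+1$ rules such that*
$$\mathbb E\,H^TH\preceq aI,\qquad \mathbb E\,HH^T\preceq aI,\qquad a=\frac{3r}{s+1}. \tag{9}$$

**Proof.** Let $Q$ have $r+l$ rows. If $l\le s$, take $\Pi=Q$. Otherwise $s<l\le r$.

Fix an $l\times l$ matrix $\Sigma\succ0$ and put $\Gamma=Q_\perp\Sigma^{-1}Q_\perp^T$. Draw a set $\Omega$ of $h=l-s$ row indices with probability proportional to $\det\Gamma_{\Omega\Omega}$. Put
$$H=-\Sigma^{-1}(Q_\perp)_\Omega^T\,\Gamma_{\Omega\Omega}^{-1}Q_\Omega .$$
The rows $\Omega$ of $Q+Q_\perp H$ vanish, so this is a rule. Moreover,
$$H^T\Sigma H=Q_\Omega^T\Gamma_{\Omega\Omega}^{-1}Q_\Omega .$$

For a unit vector $x$, let $v=Qx$. When $\Gamma_{\Omega\Omega}$ is nonsingular,
$$\det\Gamma_{\Omega\Omega}\cdot x^TH^T\Sigma Hx=\det(\Gamma+vv^T)_{\Omega\Omega}-\det\Gamma_{\Omega\Omega}.$$
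The right side is nonnegative for every $\Omega$. Write $e_j$ for the $j$th elementary symmetric function of the eigenvalues of a matrix. Since $v$ is a unit vector in $\ker\Gamma$, the sum of the right side over all $\Omega$ is $e_{h-1}(\Sigma^{-1})$. The normalizing constant of the distribution is $e_h(\Sigma^{-1})$. Thus
$$\mathbb E\,H^T\Sigma H\preceq\frac{e_{h-1}(\Sigma^{-1})}{e_h(\Sigma^{-1})}I=\frac{e_{s+1}(\Sigma)}{e_s(\Sigma)}I\preceq\frac{\operatorname{tr}\Sigma}{s+1}I. \tag{10}$$

Consider the convex hull of the pairs $(H^TH,HH^T)$ over all rules. Suppose it misses the open convex set $\{X_1\prec aI,\ X_2\prec aI\}$. By separation, there are $W_1,W_2\succeq0$, not both zero, such that every rule satisfies
$$\operatorname{tr}W_1H^TH+\operatorname{tr}W_2HH^T\ge a(\operatorname{tr}W_1+\operatorname{tr}W_2).$$
Apply (10) with $\Sigma=I/l+W_2/\operatorname{tr}W_2$, omitting the last term if $W_2=0$. Since $\operatorname{tr}\Sigma\le2$, the left side has mean at most
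$$\frac{2l\operatorname{tr}W_1+2r\operatorname{tr}W_2}{s+1}.$$
This is a contradiction, because $l\le r$.

The pairs lie in a space of dimension at most $r(r+1)$, so Carathéodory's theorem gives the length of the list. ∎

We quote the next result. It is due to Marcus, Spielman and Srivastava [14] for matrices of rank one, and to M. Cohen and to Brändén in general; see [15, Theorem 6.1].

**Lemma 3.** *Let $X_j$ be finitely many independent random positive semidefinite matrices, each taking finitely many values. If $\sum_j\mathbb EX_j\preceq\mu I$ and $\operatorname{tr}\mathbb EX_j\le\lambda$ for all $j$, then with positive probability*
$$\Big\|\sum_jX_j\Big\|\le(\sqrt\mu+\sqrt\lambda)^2 .$$

The cited statement has $\sum_j\mathbb EX_j=\mu I$. Our form follows by adding deterministic positive semidefinite matrices of small trace.

**Proof of Theorem 1.** Put
$$k=r+\max(r,s),\qquad \eta=\varepsilon\sqrt{1+p/k},\qquad \beta=53\eta,\qquad \tau=1600\,\varepsilon\sqrt{\frac p{s+1}}.$$

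*The formula for $B$.* The string contains:

- sets $I,J$ with $r\le|I|,|J|\le k$;
- a positive integer weight, at most $36\max(m,n)$, for each of their elements;
- partitions of the row indices and of the column indices into at most $r+1$ intervals each;
- a label from $\{1,\dots,r^2+r+1\}$ for each interval.

It has $\mathcal O((r+s)\log(m+n))$ bits.

Let $S_1$ select the rows $I$ and multiply them by the square roots of their weights. Let $S_2$ do the same for the columns $J$. Write
$$C=AS_2,\qquad R=S_1A,\qquad K=S_1AS_2 .$$
Read the core, and let $P\Lambda Q^T$ be the singular value decomposition of $K$ truncated to $r$ terms. Take the lists of rules for $Q$ and $P$ from Lemma 2. All conditions involved are semialgebraic, so the singular vectors and the lists can be fixed in advance as Borel functions of $K$.

Define row $i$ of $\tilde C\in\mathbb R^{m\times r}$ as row $i$ of $C$ times the rule for $Q$ named by the label of its interval. This needs at most $r+s$ entries of row $i$ of $A$. Define $\tilde R^T$ in the same way from $R^T$ and the rules for $P$.

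Let $G$ be diagonal, with $G_{jj}=1/\Lambda_{jj}$ if $\Lambda_{jj}\ge\tau$ and $G_{jj}=0$ otherwise. The entries used by $B=\tilde CG\tilde R$ lie on a staggered cross of width $r+s$. It remains to find a good string.

*(a) The core.* Let $U,V$ have $r$ orthonormal columns whose spans contain the column space and the row space of $A-F$, respectively. Note that $\|F\|^2+\|F\|_F^2/k\le\eta^2$.

Lemma 1, applied to $U$ and $F$, gives $S_1$ with $\sigma_r(S_1U)\ge1$ and $\|S_1F\|^2\le37\eta^2$. Since $S_1F$ has at most $k$ rows, also $\|S_1F\|_F^2\le37k\eta^2$.

Now apply Lemma 1 to $V$ and $[F^T\ \ F^TS_1^T]$. As $37\cdot75\le53^2$, we obtain $S_2$ with $\sigma_r(V^TS_2)\ge1$ and
$$\|S_1F\|,\ \|FS_2\|,\ \|S_1FS_2\|\le\beta .$$
In particular, $\|K-P\Lambda Q^T\|\le\beta$.

The matrices $Z_1=U(S_1U)^+$ and $Z_2=(V^TS_2)^+V^T$ have norm at most $1$, and
$$Z_1S_1(A-F)=A-F=(A-F)S_2Z_2 .$$
Consequently
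$$\|C-Z_1K\|,\quad \|R-KZ_2\|,\quad \|A-Z_1KZ_2\|\ \le\ 2\beta . \tag{11}$$

*(b) The remaining entries.* Write $\tilde C=CQ+\Delta$. We claim that the intervals and labels can be chosen so that
$$\|\Delta\|\le15\beta\sqrt{r/(s+1)}. \tag{12}$$
If $|J|\le r+s$, every rule in the list is $Q$, and $\Delta=0$. Otherwise $Y=CQ_\perp$ has at most $r$ columns. By (11) and $\|KQ_\perp\|\le\beta$,
$$\|Y\|\le\gamma:=3\beta,\qquad \|Y\|_F^2\le r\gamma^2 .$$

Go down the rows of $Y$, closing an interval as soon as the squared norms of its rows add up to at least $\gamma^2$. This gives at most $r+1$ blocks $Y_j$, each with $\|Y_j\|_F^2\le2\gamma^2$.

For each block draw a rule $Q+Q_\perp H_j$ independently from the distribution of Lemma 2. The corresponding block of $\Delta$ is $Y_jH_j$, so
$$\Delta^T\Delta=\sum_jX_j,\qquad X_j=H_j^TY_j^TY_jH_j .$$
The two inequalities (9) give
$$\sum_j\mathbb EX_j=\mathbb E\,H^TY^TYH\preceq a\gamma^2I,\qquad \operatorname{tr}\mathbb EX_j\le a\|Y_j\|_F^2\le2a\gamma^2 .$$
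By Lemma 3, some choice of labels has
$$\|\Delta\|^2\le(1+\sqrt2)^2a\gamma^2\le\frac{25r\gamma^2}{s+1}.$$
This proves (12). The same argument applies to $\tilde R-P^TR$.

*(c) The threshold.* Since $KQ=P\Lambda$ and $P^TK=\Lambda Q^T$, estimates (11) and (12) give
$$\tilde C=Z_1P\Lambda+E_1,\qquad \tilde R=\Lambda Q^TZ_2+E_2,$$
where
$$\|E_1\|,\|E_2\|\le17\beta\sqrt{k/(s+1)}\le\tau .$$
Here we used $k\ge\max(r,s+1)$ and $k\eta^2=\varepsilon^2(k+p)\le3p\varepsilon^2$. The same chain shows $2\beta\le\tau$.

We have $\|\Lambda G\|\le1$ and $\|G\|\le1/\tau$, so
$$\|B-Z_1P\Lambda G\Lambda Q^TZ_2\|\le3\tau .$$
Also $\|K-P\Lambda G\Lambda Q^T\|\le\max(\tau,\beta)=\tau$. Together with (11), this yields $\|A-B\|\le5\tau$. ∎

**Proof of the Corollary.** The first assertion is Theorem 1 with $s=0$. For the second, take $F$ from the singular value decomposition of $A$. Stage (a) is constructive, so only stage (b) needs to be replaced.

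For $s=0$, the distribution used in (10) does not depend on $\Sigma$. The set $\Omega$ has probability $\det((Q_\perp)_\Omega)^2$, and $H=-(Q_\perp)_\Omega^{-1}Q_\Omega$. This distribution can be sampled in polynomial time [16]. We sample from it directly and record index sets instead of labels, which takes $\mathcal O(r^2)$ further bits. By continuity, (10) holds for $\Sigma=Y_j^TY_j$, so $\mathbb EX_j\preceq2\gamma^2I$.

Process the blocks in order, with $Z$ the sum of the matrices $X_j$ already chosen. Use (7) and (8) with $\Sigma=I_r$, step $\delta=8\gamma^2$ and initial value $u=8r\gamma^2$. Then $\psi_u(Z)\le1/(8\gamma^2)$ throughout, and $\mathbb E\,\theta(X_j)\le1/2$.

Each trial therefore gives $\theta(X_j)<1$ with probability at least $1/2$, and we repeat until it does. At the end $\|\Delta\|^2\le8(2r+1)\gamma^2\le24r\gamma^2$, which implies (12). ∎

**Proof of Theorem 2.** Put $m'=m-r+1>m/2$, $n'=n-r+1>n/2$ and $\nu=\varepsilon/(16\sqrt m)$. Consider the random matrix
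$$A=\begin{bmatrix}A_{11}&A_{12}\\ A_{21}&x\mathbf 1^T+\Xi\end{bmatrix},$$
whose lower right block is $m'\times n'$. The entries of $x$ and $\Xi$ are independent $N(0,\nu^2)$ variables.

Call the first $r-1$ rows and columns the border. Its entries are independent of each other and of $x,\Xi$, and are uniform on $[-b,b]$ with $b>4M\alpha$, except that a constant is added to the diagonal of $A_{11}$. Take this constant so large that $\|A_{21}A_{11}^{-1}A_{12}\|\le\varepsilon/2$ always holds.

Replacing $\Xi$ by $A_{21}A_{11}^{-1}A_{12}$ gives a matrix of rank at most $r$. By [17], $\mathbb E\|\Xi\|\le\nu(\sqrt{m'}+\sqrt{n'})\le\varepsilon/8$. Hence, with probability at least $3/4$, we have $\|\Xi\|\le\varepsilon/2$, and then $A$ satisfies (2).

Fix one procedure, and say that it succeeds if $\|A-B\|\le\alpha$ and $\|\Xi\|\le\varepsilon/2$. Condition on the positions and values it reads. This fixes $B$. Each position is a function of the earlier values, so the conditional distribution is the same as if the positions had been prescribed. There are two cases.

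*Some border entry is unread.* That entry is still uniform on an interval of length $2b$. The probability of success is at most $\alpha/b\le1/(4M)$.

*The whole border is read.* This uses $(r-1)(m+n-r+1)$ entries, leaving at most $m+n+q$ for the lower right block. Let $k_i$ be the number read in row $i$ of that block. Conditionally, the $x_i$ are independent Gaussians with variances $\nu^2/(1+k_i)$.

At least $h=\lceil m'/2\rceil\ge m/4$ rows have $k_i\le4(m+n+q)/m$. For these rows the variance is at least
$$\omega^2=\frac{\nu^2m}{5(m+n+q)}=\frac{\varepsilon^2}{1280(m+n+q)}.$$
Success implies $\|x\mathbf 1^T-B_{22}\|\le\alpha+\varepsilon$, and hence
$$\|x-B_{22}\mathbf 1/n'\|\le\rho:=(\alpha+\varepsilon)/\sqrt{n'}.$$
A ball of radius $\rho$ in $\mathbb R^h$ has volume at most $(2\pi e/h)^{h/2}\rho^h$. The joint density of the $h$ chosen coordinates is at most $(2\pi\omega^2)^{-h/2}$. So the probability of success is at most $(2\rho/(\omega\sqrt h))^h$.

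With probability at least $3/4$, one of the $M$ procedures succeeds. Thus
$$\frac34\le\frac14+M\left(\frac{2\rho}{\omega\sqrt h}\right)^h .$$
It follows that $\alpha+\varepsilon\ge\frac14M^{-4/m}\omega\sqrt{hn'}$. Since $hn'\ge mn/8$, we obtain (4). ∎

**Proof of Theorem 3.** We first find a $2r\times r$ matrix $V_0$ with orthonormal columns, all of whose $r\times r$ submatrices satisfy
$$\sigma_{r-s}\le c_1(s+\sqrt r)/r. \tag{13}$$

By Szarek's estimate [18], an $r\times r$ standard Gaussian matrix satisfies
$$\Pr\{\sigma_{r-d}>c_2d/\sqrt r\}\le c_3e^{-c_4d^2},\qquad 1\le d\le r/2 .$$
A $2r\times r$ standard Gaussian matrix $\Xi$ has $\sigma_r(\Xi)\ge\sqrt r/10$ with probability greater than $0.04$. This follows from the bound $\Pr\{\sigma_r(\Xi)<(\sqrt2-1)\sqrt r-y\}\le e^{-y^2/2}$ in [17].

Put $d=s+\lceil c_5\sqrt r\rceil$, with $c_5$ so large that $4^rc_3e^{-c_4d^2}<0.04$. If $d>r/2$, then (13) holds for every $V_0$, provided $c_1$ is large enough. Otherwise a union bound gives a matrix $\Xi$ with $\sigma_r(\Xi)\ge\sqrt r/10$, all of whose $r\times r$ submatrices have $\sigma_{r-d}\le c_2d/\sqrt r$. Then $V_0=\Xi(\Xi^T\Xi)^{-1/2}$ satisfies (13).

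Let $h=\lfloor n/(2r)\rfloor\ge n/(4r)$. Stack $h$ copies of $V_0/\sqrt h$ and append zero rows to obtain $V\in\mathbb R^{n\times r}$ with $V^TV=I$.

Take any $r+s$ rows $V_J$. Either their rank is less than $r$, or $r$ of them are distinct rows of $V_0/\sqrt h$. In the second case apply (13) and interlacing. In both cases
$$\sigma_r(V_J)\le\zeta:=2c_1\frac{s+\sqrt r}{\sqrt{rn}}.$$

Let $A=\varepsilon I+(\varepsilon/\zeta)VV^T$. It satisfies (2), and appending $m-n$ zero rows changes nothing below. If $C=AS$, where $S$ selects the columns $J$, then
$$\|A-CX\|=\|A(I-SX)\|\ge\max\left\{\varepsilon(\|X\|-1),\ \frac\varepsilon\zeta\,\|V^T-V_J^TX\|\right\}.$$
Multiplying $V^T-V_J^TX$ on the left by $z^T$, where $z$ is a unit vector with $\|V_Jz\|\le\zeta$, shows that its norm is at least $1-\zeta\|X\|$.

If $\|X\|\ge1/(2\zeta)$, use the first term of the maximum; otherwise use the second. Either way $\|A-CX\|+\varepsilon\ge\varepsilon/(2\zeta)$, which is (5). ∎
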